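# How Much Can Curvature Hide from a Linear Probe? A Sharp Law for Bias Detectability on Representation Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bias audit that finds no linear signal leaves open whether a nonlinear reader could find one. We determine how much signal can escape all linear probes when representations are noisy points on a curved manifold. Let the manifold have dimension $k$, volume at most $V$, regular volume growth, and second fundamental form at most $\sqrt\kappa$. Let the ambient Gaussian noise have scale $\sigma$, and let the class distributions on the manifold be arbitrary. If some classifier has advantage $t$, then the worst-case advantage of the best linear probe is, up to logarithmic factors,
$$
\frac{t\,\sigma^k}{V}\Big(\frac{t}{\kappa\sigma^2}\Big)^{\theta},\qquad
\theta=\begin{cases}(k-1)/8,& t\ge\kappa\sigma^2,\\ k/(k+8),& t\le\kappa\sigma^2.\end{cases}
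$$
This holds at small noise for $(\kappa\sigma^2)^{3+k/4}\le t\le 1/2$, and the guarantee is uniform in the ambient dimension. For fixed $t$ we obtain the law at every curvature, and the worst case saturates at $\sigma^k/V$. The extremal manifolds are intrinsically flat tori, so sectional curvature does not govern the failure of linear probes. The law converts a null linear audit into a bound on all classifiers, at any signal purity and with arbitrary neutral text.

**Index Terms.** Bias probing, linear probes, representation manifolds, total variation, halfspace discrepancy, Cramér–Wold theorem.

## I. Introduction

Suppose an auditor has enough data to be confident that no linear probe on some layer predicts gender better than chance by more than a small margin. The layers above are nonlinear and may still read the attribute. What can she certify about them? Without assumptions she can certify almost nothing. She may, however, know that the representations lie near a manifold of low dimension and moderate curvature.

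Hai and Li [1] proposed curvature as a cause of probe failure. They analyzed two clusters on a sphere and predicted a gap between linear and geodesic-aware probes. In their experiments with ambient noise, no nonlinear probe recovered that gap. This leaves open whether curvature can hide information from linear probes in particular, and if so how much. We answer both questions in their noise model, for general manifolds and arbitrary class distributions.

### A. What the theory says

Consider a manifold of fixed volume, small noise $\sigma$, and an attribute that some classifier reads with constant advantage. Up to logarithms, the smallest possible linear advantage is as follows.

| Geometry | Worst linear advantage | Result |
|---|---|---|
| Bounded ambient dimension | $\sigma^{(k+1)/2}$ | Proposition 1 |
| Bounded curvature, any ambient dimension | $\sigma^{(3k+1)/4}$ | Theorem 1 |
| Any curvature, any ambient dimension | $\sigma^{k}$ | Theorem 2 |

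*(1) Baseline.* The first row is the classical discrepancy exponent. It does not involve curvature, and it covers round spheres.

*(2) Curvature.* For $k\ge2$, a manifold that keeps bending into new directions hides polynomially more. Theorem 1 gives the dependence on volume, curvature, noise and signal strength. The exponent changes when the signal falls to $\kappa\sigma^2$.

*(3) Saturation.* Once the radius of curvature reaches the noise scale, further curvature hides essentially nothing more from a linear probe at fixed signal strength.

*(4) Detectability.* Inverting the law bounds the advantage of every classifier in terms of the observed linear advantage (Corollary 1).

### B. What the extremal examples show

In the worst case a representation is a context vector plus a small offset that encodes a demographic marker. The two groups have the same mean offset, but their offsets lie along different axes. These axes rotate into new dimensions as the context changes, as fast as the curvature bound allows.

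A nonlinear probe first locates the context and then reads the appropriate axis. A linear probe must divide one unit vector among all the axes. Its response to each axis is quadratic in the weight placed there, so it gains nothing by combining them.

### C. Contributions

- We prove matching bounds on the gap between linear and Bayes-optimal probes on noisy manifolds, uniformly in the ambient dimension.
- We prove a localization inequality: multiplying by a Gaussian window increases halfspace discrepancy by only a logarithmic factor (Lemma 3).
- We construct flat tori that attain the law.
- We derive an audit certificate and the width that a network needs to close the gap.

## II. Related Work

### A. Probing and the geometry of representations

Linear probes [2] underlie methods that erase concepts with guarantees against linear readers [3]. Information can survive linear debiasing [4], and some language-model features occupy multidimensional manifolds [5]. Chung, Lee and Sompolinsky [6] study the linear separability of randomly placed manifolds. Our question concerns a given manifold and the worst class distributions on it. The purity model, the ambient-noise model and the question about curvature come from [1].

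### B. Halfspaces versus total variation

Halfspaces determine a distribution [7]. The closest quantitative result we know is due to Gerber, Jiang, Polyanskiy and Sun [8, Thm. 2]. For Gaussian mixtures with centers in the unit ball of $\mathbb R^d$, they show that total variation $t$ forces halfspace discrepancy at least $c_d\,t/\log^{(d+1)/2}(3+1/t)$. This bound degenerates as $d$ grows. We show that near-linear dependence on $t$ fails uniformly in $d$, even on manifolds of fixed dimension and curvature, and we identify the powers that replace it.

Other work treats finite mixtures [9], [10] or restricted sets of projections [11]. Our class distributions may be continuous, and we use all directions.

### C. Discrepancy, projections and moment tensors

The baseline exponent is that of Alexander's lower bound [12] and Matoušek's upper bound [13] for halfspace discrepancy. The Plancherel step in Lemma 5(a) is the energy method of [8], [12]. Lemma 2 adapts the random projections of Hunt and Kaloshin [14] and Olson and Robinson [15]. Expanding Gaussian mixtures in moment tensors is standard; see [10]. The new steps are the localization inequality, the multiscale control of normal moments by halfspaces, and the matching construction.

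## III. Problem Setup and Preliminaries

### A. Probing task

Let $P_\pm$ be the laws of a representation in the two demographic classes. A probe accepting on a set $A$ has *advantage* $|P_+(A)-P_-(A)|$. It is *linear* if $A$ is a halfspace.

A correctly oriented binary probe with advantage $a$ has AUC $(1+a)/2$. Conversely, if every threshold of a score has advantage at most $a$, then its AUC is within $a$ of $1/2$.

### B. Generative model

**Assumption 1 (Noisy manifold with purity).** For a purity $\alpha\in(0,1]$,
$$
P_\pm=\alpha G_\pm+(1-\alpha)Q,\qquad G_\pm=\Pi_\pm*\mathcal N(0,\sigma^2I_d).
$$
Here $\Pi_\pm$ are arbitrary probability measures on a set $B\subset\mathbb R^d$, and the neutral law $Q$ is arbitrary.

Define
$$
\mathrm{Bayes}=\sup_{A\text{ Borel}}|G_+(A)-G_-(A)|,\qquad
\mathrm{Lin}=\sup_{H\text{ halfspace}}|G_+(H)-G_-(H)|.
$$
At purity $\alpha$, every advantage is its value for $G_\pm$ multiplied by $\alpha$.

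### C. Bias submanifold and geometry

**Assumption 2 (Geometry).** The set $B$ is the image of a smooth immersion of a closed $k$-manifold. Its volume, counted with multiplicity, and its second fundamental form $\mathrm{II}$ satisfy:

- **G1** (Size). $\mathrm{vol}(B)\le V$.
- **G2** (Regular growth). $K^{-1}r^k\le\mathrm{vol}(B\cap\mathrm{ball}(x,r))\le Kr^k$ for $x\in B$ and $0<r\le\operatorname{diam}B$.
- **G3** (Curvature). $|\mathrm{II}(v,v)|\le\sqrt\kappa\,|v|^2$ for all tangent vectors $v$.

G2 is Ahlfors regularity: the intrinsic dimension is $k$ at every scale. A round sphere of curvature $\kappa$ satisfies G3 with equality. Different sheets of $B$ may come close, as happens when several markers are inserted into the same contexts.

### D. Notation

Put
$$
N=V/\sigma^k,\qquad \lambda=\sqrt\kappa\,\sigma .
$$
Thus $N$ counts the cells that the noise can resolve. A closed manifold satisfying G3 has $N\ge c\lambda^{-k}$, so the hypothesis $N\ge C\lambda^{-k}$ below costs only a constant. Our object of study is
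$$
\mathcal L(t)=\inf\{\mathrm{Lin}:\ \mathrm{Bayes}\ge t\},
$$
where the infimum runs over all $d$, all $B$ satisfying G1–G3, and all $\Pi_\pm$.

We fix $k\ge1$ and $K\ge K_0(k)$, where $K_0(k)$ is the constant of the examples in Appendix E. Constants $c,C$ depend only on $k,K$ unless indicated otherwise. None depends on $d$.

## IV. Theory

The proofs are in Appendices A–F.

### A. The low-dimensional baseline

**Proposition 1 (Bounded ambient dimension).** Assume G1, G2 and $N\ge C$. If $B$ lies in an affine subspace of dimension $D$, then
$$
\mathrm{Bayes}\le(\log N)^{C_D}\,N^{\frac{k+1}{2k}}\,(\mathrm{Lin}+N^{-20}).
$$
For $D=2k$ there is an instance with $\mathrm{Bayes}\ge1/2$ and $\mathrm{Lin}\le CN^{-(k+1)/(2k)}$.

This is essentially classical [8], [12], [13]. A sphere has $D=k+1$, so experiments on spheres cannot display the additional loss in the next theorem.

### B. Curvature: the retention law

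**Theorem 1 (Retention law).** Define
$$
\Psi(t)=\frac tN\times
\begin{cases}
(t/\lambda^2)^{(k-1)/8},& t\ge\lambda^2,\\[2pt]
(t/\lambda^2)^{k/(k+8)},& t\le\lambda^2.
\end{cases}
$$
There is $C$ such that, if $N\ge C\max\{1,\lambda^{-k}\}$ and $\lambda\le(\log N)^{-C}$, then
$$
(\log N)^{-C}\,\Psi(t)\le\mathcal L(t)\le C\,\Psi(t)
\qquad\text{for }\lambda^{6+k/2}\le t\le\tfrac12 .
$$
The upper bound holds for all $0<t\le1/2$. It is attained on embedded tori whose induced metric is flat.

To read the exponents, set $\sigma=1$. Over a distance $h$ the manifold can move by $\delta\approx\lambda h^2$ in a new direction. Halfspaces control the effects of order $0$ and $1$ in $\delta$, so the hidden signal has order $\delta^2$.

*(i) Strong signals, $h\ge1$.* Here $t\approx\delta^2$. A linear probe can do no better than to attend to one patch of side $h$. Within that patch it achieves the discrepancy $h^{(k-1)/2}$, so its advantage is $th^{(k-1)/2}/N$.

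*(ii) Weak signals, $h\le1$.* The noise now mixes $h^{-k}$ patches, and the Bayes advantage falls to $t\approx\delta^2h^{k/2}$. The linear advantage is $\delta^2h^k/N$.

### C. Saturation: the law at every curvature

**Theorem 2 (Fixed signal strength).** Fix $t\in(0,1/2]$. Let $\kappa\in(0,\infty]$, where $\kappa=\infty$ means that G3 is dropped. If $N\ge C_t\max\{1,\lambda^{-k}\}$, then $\mathcal L(t)$ is within a factor $(\log N)^{C_t}$ of
$$
\frac{\sigma^k}{V}\,\max\big\{1,\ (\kappa\sigma^2)^{-(k-1)/8}\big\}.
$$

Thus sending $\kappa\to\infty$, with the other parameters fixed, cannot drive the linear advantage to zero while the attribute remains readable.

### D. Detectability: when a null result bounds every probe

Given $n$ independent samples from each of $P_\pm$, let $\widehat{\mathrm{Lin}}$ be the largest empirical advantage of a halfspace. Put $r_n=C\sqrt{(d+\log(1/\beta))/n}$.

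**Corollary 1 (Audit certificate).** Under the hypotheses of Theorem 1, with probability at least $1-\beta$, the following holds for every $t$ in its range:
$$
\widehat{\mathrm{Lin}}+r_n<\alpha(\log N)^{-C}\Psi(t)
\quad\Longrightarrow\quad \mathrm{Bayes}<t .
$$
The test $\widehat{\mathrm{Lin}}>r_n$ has level $\beta$. It has power at least $1-\beta$ against $\mathrm{Bayes}\ge t$ once
$$
n\ge(\log N)^{C'}\,\frac{d+\log(1/\beta)}{\alpha^2\,\Psi(t)^2}.
$$

Conversely, on the extremal tori every linear score has AUC within $C\alpha\Psi(t)$ of $1/2$. The power condition of [1] then requires order $(\alpha\Psi(t))^{-2}$ held-out samples, even if the best direction is supplied.

### E. Width: what closes the gap

A probe has *width* $r$ if it is a measurable function of $r$ linear features. This includes every network whose first layer has $r$ units.

**Corollary 2 (Necessary and sufficient width).** Fix $t\in(0,1/2]$, and assume the hypotheses of Theorem 1 with $N\ge C_t$. The least width that achieves advantage $t/2$ between $G_\pm$ in every instance with $\mathrm{Bayes}\ge t$ is $V\kappa^{k/4}\sigma^{-k/2}$, up to constants depending on $k,K,t$.

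## V. Discussion

### A. Guidelines for practitioners

*(1) Measure extrinsic geometry.* The worst manifolds are intrinsically flat. The relevant quantities are the size of the residuals from local tangent planes and the number of directions that those residuals occupy.

*(2) Report the largest ROC gap.* The certificate uses the best threshold of the best linear score. An AUC near $1/2$ does not bound this quantity, because deviations of the ROC curve can cancel.

*(3) State what a null result excludes.* A small linear advantage certifies only the value of $t$ obtained by inverting $\Psi$.

### B. Limitations

The law describes the worst case, and we make no claim that trained models attain it. Its constants are not optimized, and a polylogarithmic gap remains. For $t<\lambda^{6+k/2}$ we have no matching lower bound on $\mathcal L(t)$, because our estimate for third-order moments becomes too weak.

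We assume isotropic Gaussian noise and G2. The extremal tori have nearby sheets, so a lower bound on the reach could improve the guarantee. Corollary 1 is statistical and does not supply an efficient algorithm for maximizing over halfspaces.

## VI. Conclusion

Curvature can hide information from linear probes while leaving it available to nonlinear ones. It does so by rotating the encoding into new ambient directions as the context varies. On regular manifolds the worst-case loss is determined, in the ranges above, by the intrinsic dimension, the number of resolvable cells, and the ratio of the signal to $\kappa\sigma^2$.

## Appendix A. Conventions and Geometric Lemmas

Rescale so that $\sigma=1$, $V=N$ and $\sqrt\kappa=\lambda$. Take $N$ large and set
$$
\ell=\log N,\qquad \epsilon=N^{-20},\qquad \nu=\Pi_+-\Pi_-,\qquad L=\mathrm{Lin}+\epsilon .
$$
We write $X\lessapprox Y$ for $X\le\ell^CY$. The standard Gaussian density in any dimension is $\varphi$, the normal distribution function is $\Phi$, and $\pi_E$ is orthogonal projection onto $E$.

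For a signed measure $u$, let $\|u\|$ be its total variation norm and let $\mathrm{disc}(u)=\sup_H|u(H)|$ over halfspaces. Then $\|\nu*\varphi\|=2\,\mathrm{Bayes}$ and $\mathrm{disc}(\nu*\varphi)=\mathrm{Lin}$.

**Lemma 1 (Covering and flatness).**

(a) Under G1 and G2, $\operatorname{diam}B\le CN^{1/k}$. An $a$-separated subset of $B$ has at most $C\max\{1,N/a^k\}$ points. At most $C(r/a)^k$ of them lie in any ball of radius $r\ge a$.

(b) Assume also G3. Let $a\le\min\{r,1/(10\lambda)\}$ and take $p\in B$ as the origin. Then $B\cap\mathrm{ball}(p,r)$ lies within $\lambda a^2/2$ of a subspace of dimension at most $C(r/a)^k$. All of $B$ lies within that distance of a subspace of dimension at most $CN/a^k$.

*Proof.* Part (a) is the usual packing argument from G2.

For (b), first consider an intrinsic ball of radius $a\le1/(10\lambda)$. By G3, parallel transport from its center moves a unit tangent vector by at most $1/10$. Projection onto the central tangent plane is therefore a local diffeomorphism that multiplies lengths by factors in $[0.9,1]$. Lifting radial segments shows that its image contains a disc of radius $0.9a$. Hence the ball has volume at least $ca^k$.

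Choose a maximal intrinsically $a$-separated set in the preimage of $\mathrm{ball}(p,r)$. The intrinsic balls of radius $a/2$ about its points are disjoint and map into $\mathrm{ball}(p,2r)$. By G2 there are at most $C(r/a)^k$ points. Geodesics have ambient acceleration at most $\lambda$, so each intrinsic ball of radius $a$ lies within $\lambda a^2/2$ of its central affine tangent plane. Take the span of these planes. For the global statement use G1 in place of G2. ∎

**Lemma 2 (A subspace that isolates a point).** Assume G1 and G2. For each $p\in B$ there is a subspace $E_p$ of dimension between $1$ and $k+1$ such that
$$
|\pi_{E_p}(x-p)|\ge\frac{c\,|x-p|}{\log^{2k+4}(e|x-p|)}
\qquad\text{for }x\in B,\ |x-p|\ge1 .
$$

*Proof.* Take $p=0$, and let $A_i=\{x\in B:2^{i-1}\le|x|<2^i\}$ for $i\ge1$. If all these sets are empty, any line will do. Let $F_i$ be the span of a maximal $2^{i-2}$-separated subset of $A_i$. Then $\dim F_i\le C$, and $|\pi_{F_i}x|\ge2^{i-2}$ on $A_i$.

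Let $M=\sum_i i^{-2}M_i\pi_{F_i}$, where the matrices $M_i:F_i\to\mathbb R^{k+1}$ have independent entries uniform on $[-1,1]$ in orthonormal bases. Always $\|M\|\le C_1$.

For $x\in A_i$, some coordinate of $\pi_{F_i}x$ has size at least $c2^i$. Condition on everything except the corresponding column of $M_i$. Then $Mx$ is uniform on a cube of side at least $ci^{-2}2^i$, so
$$
\mathbb P\big(|Mx|\le2C_1\eta_i2^i\big)\le C(i^2\eta_i)^{k+1}.
$$
An $\eta_i2^i$-net of $A_i$ needs at most $C\eta_i^{-k}$ points. With $\eta_i=ci^{-2k-4}$, the failure probabilities over all the nets sum to less than $1$. For a successful $M$ we have $|Mx|\ge C_1\eta_i2^i$ throughout $A_i$. Let $E_p$ be the row space of $M$, and use $|Mx|\le C_1|\pi_{E_p}x|$. ∎

## Appendix B. Localization

**Lemma 3 (A window costs a logarithm).** Let $|u|\le\omega*\varphi$, where $\omega\ge0$ has mass at most $2$ and is supported in $\mathrm{ball}(0,1/\epsilon)$. Let $e$ be a unit vector, let $W\ge1$, and let $\psi(x)=\exp(-\langle e,x\rangle^2/(2W^2))$. Then
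$$
\mathrm{disc}(\psi u)\le C\ell\,\mathrm{disc}(u)+C\epsilon .
$$

*Proof.* Let $g(y)=e^{-y^2/2}$, and define $\chi$ by $\hat\chi(\xi)=|\xi|\hat g(\xi)/\pi$, where $\hat f(\xi)=\int e^{i\xi y}f(y)\,dy$. Then $\int\chi=0$. Two integrations by parts give $|\chi(a)|\le C/(1+a^2)$. The Fourier transform of $-\log|y|$ is $\pi/|\xi|$ away from zero, so
$$
g(y)=-\int\chi(a)\log|y-a|\,da. \tag{1}
$$
Indeed, the two sides differ by a polynomial, and both vanish at infinity.

Fix $s=\langle w,x\rangle-b$ with $|w|=1$ and $|b|\le\epsilon^{-2}$. Put $y=\langle e,x\rangle/W$ and $T=\epsilon^{-6}$, and define
$$
\Theta(x)=\int\chi(a)\int_{1/T}^{T}
\frac{\operatorname{sgn}(s+\theta(y-a))+\operatorname{sgn}(s-\theta(y-a))}{2}\,\frac{d\theta}{\theta}\,da .
$$
Each sign here is the sign of an affine function of $x$. Hence $|\int\Theta\,du|\le C\ell\,\mathrm{disc}(u)$, and also $|\Theta|\le C\ell$.

The average of the two signs is $\operatorname{sgn}(s)\mathbf 1\{\theta|y-a|<|s|\}$ for almost every $\theta$. The inner integral is therefore $\operatorname{sgn}(s)$ times
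$$
\log(T|s|)-\log|y-a|,\quad\text{clipped to }[0,2\log T].
$$
Without the clipping, (1) and $\int\chi=0$ would give exactly $\Theta=\operatorname{sgn}(s)\psi$.

Suppose $\epsilon^2\le|s|\le2\epsilon^{-2}$ and $|y|\le\epsilon^{-2}$. The error due to clipping is then at most
$$
\int|\chi(a)|\Big(\log_+\frac{2\epsilon^4}{|y-a|}+\log_+\big(\epsilon^4|y-a|\big)\Big)da\le C\epsilon^4 .
$$
The remaining $x$ have $|u|$-mass at most $C\epsilon^2$, because the marginals of $\omega*\varphi$ have bounded density and Gaussian tails. Thus
$$
\Big|\int\operatorname{sgn}(s)\,\psi\,du\Big|\le C\ell\,\mathrm{disc}(u)+C\epsilon .
$$
The same tails extend this bound to $|b|>\epsilon^{-2}$. Letting $b\to-\infty$ bounds $\int\psi\,du$. Finally, use $\mathbf 1\{s\ge0\}=(1+\operatorname{sgn}s)/2$ almost everywhere. ∎

**Lemma 4 (Reduction to patches).** Assume G1 and G2. Let $W\ge1$, and let $\mathcal P$ be a maximal $W$-separated subset of $B$. There are a radius $R$ with $W\le R\lessapprox W$ and signed measures $\nu_p$, $p\in\mathcal P$, with the following properties.

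(i) With $p$ as the origin, $\nu_p$ is the image of $w_p\nu$ under a linear map that contracts $E_p$ and fixes $E_p^\perp$. Here
$$
0\le w_p(x)\le\mathbf 1\{|x-p|\le R\}\exp\big(-|\pi_{E_p}(x-p)|^2/(4W^2)\big).
$$

(ii) $\mathrm{disc}(\nu_p*\varphi)\lessapprox L$ for each $p$, and $\sum_p\|\nu_p\|\lessapprox1$.

(iii) $\displaystyle \mathrm{Bayes}\le C\sum_{p}\big(\|\nu_p*\varphi\|+\epsilon\big)+Ce^{-W^2/4}$.

*Proof.* Let $u=\nu*\varphi$ and $\psi_p(X)=\exp(-|\pi_{E_p}(X-p)|^2/(2W^2))$. Every $x\in B$ is within $W$ of some $p\in\mathcal P$. For standard Gaussian $Z$, we have $\psi_p(x+Z)\ge e^{-2}$ unless $|\pi_{E_p}Z|>W$. Hence
$$
\|u\|\le e^2\sum_p\|\psi_pu\|+Ce^{-W^2/4}.
$$
Applying Lemma 3 along an orthonormal basis of $E_p$ gives $\mathrm{disc}(\psi_pu)\lessapprox L$.

Put $\rho^2=W^2/(1+W^2)$. In each coordinate of $E_p$, completing the square gives
$$
e^{-X^2/(2W^2)}\varphi(X-x)=e^{-x^2/(2+2W^2)}\,\varphi(X/\rho-\rho x).
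$$
Divide these coordinates by $\rho$, which preserves both $\|\cdot\|$ and $\mathrm{disc}$. This turns $\psi_pu$ into the Gaussian convolution of a measure as in (i), except for the cutoff at $R$.

By Lemmas 1(a) and 2, the weight is at most $\epsilon$ when $|x-p|>R:=W\ell^C$. Deleting that part changes the norm and the discrepancy by at most $2\epsilon$. Each $x$ lies within $R$ of at most $C(R/W)^k$ centers, which gives the mass bound in (ii). ∎

## Appendix C. Normal Moments on a Patch

Write $x=(y,z)\in E\oplus E^\perp$, with $\dim E=D\ge1$. For a compactly supported signed measure $\mu$, define the tensor-valued functions
$$
T_j(Y)=\int\varphi(Y-y)\,z^{\otimes j}\,d\mu(y,z),\qquad Y\in E .
$$
Let $\|\cdot\|_F$ be the Frobenius norm, and let $\|T\|_{\rm op}=\sup|T[e_1,\dots,e_j]|$ over unit vectors.

For fixed $Y$, the squared $L^2(\varphi)$ norm of $Z\mapsto(\mu*\varphi)(Y,Z)/\varphi(Z)$ is
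$$
\iint\varphi(Y-y)\varphi(Y-y')e^{\langle z,z'\rangle}\,d\mu\,d\mu=\sum_j\frac{\|T_j(Y)\|_F^2}{j!}.
$$
Consequently, if $|z|\le\delta\le1/2$ on the support, then for every $J\ge0$,
$$
\|\mu*\varphi\|\le\sum_{j\le J}\int\|T_j\|_F\,dY+2\delta^{J+1}\|\mu\|. \tag{2}
$$

**Lemma 5 (Halfspaces control normal moments).** Suppose $\|\mu\|\le2$ and $\mathrm{disc}(\mu*\varphi)\lessapprox L$. Suppose the projection of the support to $E$ lies in $\mathrm{ball}(0,R)$, with $R\ge1$, and is covered by $n_0$ unit balls. With constants depending also on $D$ and $j$:

(a) $\int|T_0|\lessapprox\sqrt{n_0R}\,L$.

(b) If $|z|\le1$ on the support, then $\int|T_1|\lessapprox\sqrt{n_0R}\,L$.

(c) If $|z|\le1$ on the support, then $\|T_j(Y)\|_{\rm op}\lessapprox RL$ for all $Y$.

*Proof.* *Step 1 (a derivative bound).* Let $f$ be holomorphic and bounded by $C$ on $|\theta|\le1/2$. Suppose $|f|\le L'$ at the real points of this disc, where $L'\ge\epsilon$. Its Taylor polynomial of degree $\lceil20\ell\rceil+j$ approximates it within $C\epsilon$ on $[-1/6,1/6]$. Applying Markov's polynomial inequality $j$ times gives
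$$
|f^{(j)}(0)|\le C_j\,\ell^{2j}L'. \tag{3}
$$

*Step 2 (Radon transforms).* For a unit vector $w\in E$, the integral of $T_j$ over the hyperplane $\langle w,Y\rangle=b$ is
$$
\mathcal R_j(w,b)=\int\varphi(b-\langle w,y\rangle)\,z^{\otimes j}\,d\mu .
$$
For a unit vector $e\in E^\perp$, consider
$$
f_0(\theta)=\int\Phi(b+\theta-\langle w,y\rangle)\,d\mu,\qquad
f_1(\theta)=\int\Phi\big((b-\langle w,y\rangle)\cos\theta+\langle e,z\rangle\sin\theta\big)\,d\mu .
$$
For real $\theta$, both are masses of halfspaces under $\mu*\varphi$.

For complex $|\theta|\le1/2$, the arguments of $\Phi$ stay within a bounded distance of the double sector $|\operatorname{Im}\zeta|\le|\operatorname{Re}\zeta|/2$. For $f_1$ this uses $|z|\le1$. The function $\Phi$ is bounded on that region. Since $f_0'(0)=\mathcal R_0$ and $f_1'(0)=\langle e,\mathcal R_1\rangle$, and $e$ is arbitrary, (3) gives $|\mathcal R_j(w,b)|\lessapprox L$ for $j=0,1$.

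*Step 3 (parts (a) and (b)).* For $j=0,1$, the function $\mathcal R_j(w,\cdot)$ has Gaussian decay outside $[-R,R]$. Hence $\int|\mathcal R_j(w,b)|^2db\lessapprox RL^2$. Its Fourier transform is $r\mapsto\hat T_j(rw)$, so
$$
\int|\hat T_j(rw)|^2\,dr\lessapprox RL^2 .
$$
Integrate in polar coordinates over $|\xi|\le C\sqrt\ell$, and use $|\hat T_j(\xi)|\le2e^{-|\xi|^2/2}$ elsewhere. By Plancherel, $\int|T_j|^2\lessapprox RL^2$.

The $C\sqrt\ell$-neighborhood of the projected support has volume $\lessapprox n_0$, and $\int|T_j|\le\epsilon$ outside it. Cauchy–Schwarz proves (a) and (b).

*Step 4 (part (c)).* Fix $|\xi|\le C\sqrt\ell$ and a unit vector $e\in E^\perp$. Put
$$
f(\theta)=e^{\theta^2/2}\,\widehat{\mu*\varphi}(\xi,\theta e)
=e^{-|\xi|^2/2}\int e^{i\langle\xi,y\rangle+i\theta\langle e,z\rangle}\,d\mu .
$$
This entire function is bounded by $C$ on the unit disc.

For real $|\theta|\le1$, the Fourier coefficient is that of a one-dimensional marginal at frequency $O(\sqrt\ell)$. The distribution function of that marginal is $\lessapprox L$ in absolute value. Its total variation outside an interval of length $2R+C\sqrt\ell$ is at most $\epsilon$. Integration by parts gives $|f(\theta)|\lessapprox RL$.

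Now $f^{(j)}(0)=i^j\hat T_j(\xi)[e,\dots,e]$. By (3) and Fourier inversion, $|T_j(Y)[e,\dots,e]|\lessapprox RL$; the omitted frequencies contribute at most $\epsilon$. Polarization proves (c). ∎

## Appendix D. Lower Bounds on the Linear Advantage

For the inequality in Proposition 1, apply Lemma 5(a) to $\mu=\nu$, with $z=0$, $R\le CN^{1/k}$ and $n_0\le CN$.

### A. The lower bound in Theorem 1

Assume $\mathrm{Bayes}\ge t\ge\lambda^{6+k/2}$. Since $N\ge\lambda^{-k}$, we have $t\ge N^{-7}$ and $\Psi(t)\ge t^2/N\ge N^{-15}$. It therefore suffices to prove $\Psi(t)\lessapprox L$.

For a given $W$, apply Lemma 4, and put $\delta=\lambda R^2/2$. In each use below $\delta\le1/20$, which also gives $R\le1/(10\lambda)$.

Fix $p$ as the origin. Let $E$ be the sum of $E_p$ and the subspace from Lemma 1(b) with $r=a=R$. Then $\dim E\le C$. The contraction in Lemma 4(i) does not change $z$. Thus, on the support of $\nu_p$,
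$$
|y|\le R,\qquad |z|\le\delta,\qquad n_0\le CR^k .
$$

*Step 1 (strong signals).* Take $h\ge1$ and $W=9h\sqrt\ell$. Then $R\lessapprox h$ and $\delta\lessapprox\lambda h^2$. By (2) with $J=1$ and Lemma 5(a,b),
$$
\|\nu_p*\varphi\|\lessapprox h^{(k+1)/2}L+\lambda^2h^4\|\nu_p\| .
$$
For $h\le1/\lambda$ there are at most $CN/h^k$ patches. Summing with Lemma 4 gives
$$
t\lessapprox Nh^{-(k-1)/2}L+\lambda^2h^4. \tag{4}
$$
Choose $h=\ell^{-C_1}(t/\lambda^2)^{1/4}$, with $C_1$ large. Then $\delta\le1/20$, and the last term of (4), including its logarithmic factor, is at most $t/2$. If this $h$ is at least $1$, we obtain $\Psi(t)\lessapprox L$. It remains to treat $t\le\ell^{4C_1}\lambda^2$.

*Step 2 (a multiscale decomposition).* Now take $W=9\sqrt\ell$. Then $R\lessapprox1$ and $\delta\lessapprox\lambda$, and the hypothesis on $\lambda$ gives $\delta\le1/20$.

For $i\ge1$, apply Lemma 1(b) with $r=R$ and $a=R2^{-i/k}$ to obtain a subspace $F_i$. Put $U_0=E$ and $U_i=U_{i-1}+F_i$. Let $\pi_i$ project onto the orthogonal complement of $U_{i-1}$ in $U_i$. On the support of $\nu_p$,
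$$
z=\sum_{i\ge1}\pi_iz,\qquad \operatorname{rank}\pi_i\le C2^i,\qquad |\pi_iz|\le4\delta\,2^{-2i/k}.
$$

Fix $2\le j\le k+6$. For $\mathbf i=(i_1,\dots,i_j)$, write $|\mathbf i|=i_1+\dots+i_j$ and
$$
T_{\mathbf i}=(\pi_{i_1}\otimes\dots\otimes\pi_{i_j})\,T_j(Y).
$$
These blocks are mutually orthogonal. Lemma 5(c) gives $\|T_j(Y)\|_{\rm op}\lessapprox L$, which yields two bounds on each block.

First, insert basis vectors into every slot except one with the largest index. Each resulting vector has norm $\lessapprox L$, so
$$
\|T_{\mathbf i}\|_F^2\lessapprox L^2\,2^{|\mathbf i|(j-1)/j}. \tag{5}
$$
Second, the definition of $T_j$ gives
$$
\|T_{\mathbf i}\|_F^2=\int\varphi(Y-y)\,T_j(Y)[\pi_{i_1}z,\dots,\pi_{i_j}z]\,d\nu_p
\lessapprox L\,\|\nu_p\|\,\lambda^j\,2^{-2|\mathbf i|/k}. \tag{6}
$$

*Step 3 (summing the blocks).* Let $h\in[\lambda,1]$ and $I=\frac{jk}{j-1}\log_2(1/h)\le C\ell$. Use (5) for the $\lessapprox1$ blocks with $|\mathbf i|\le I$, and use (6) for the rest. The latter series is at most $C(1+I)^j2^{-2I/k}$ times its prefactor. Hence
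$$
\|T_j(Y)\|_F^2\lessapprox L^2h^{-k}+L\|\nu_p\|\,\lambda^jh^{2j/(j-1)} .
$$
Moreover,
$$
\lambda^jh^{2j/(j-1)}\le\lambda^2h^4 .
$$
This is an equality for $j=2$. For $j\ge3$ it follows from $\lambda^{j-2}\le h^{j-2}\le h^{2(j-2)/(j-1)}$.

Integrate over $|Y|\le R+C\sqrt\ell$, a set of volume $\lessapprox1$. The complement contributes at most $\epsilon$. Use Lemma 5(a,b) for $j=0,1$, and apply (2) with $J=k+6$. Since $|\mathcal P|\le CN$, Cauchy–Schwarz gives $\sum_p\|\nu_p\|^{1/2}\lessapprox\sqrt N$. Lemma 4 now yields
$$
t\lessapprox NLh^{-k/2}+\sqrt{NL}\,\lambda h^2+\lambda^{k+7}. \tag{7}
$$
The last term is at most $\lambda t$. It is absorbed on the left because $\lambda\le\ell^{-C}$, with $C$ chosen last.

*Step 4 (weak signals).* Take $h=\min\{1,(t/\lambda^2)^{2/(k+8)}\}$. The condition $t\ge\lambda^{6+k/2}$ ensures $h\ge\lambda$. Also $\lambda^2h^{4+k/2}\le t$.

With $X=NLh^{-k/2}$, inequality (7) gives $t\lessapprox X+\sqrt{Xt}$, and hence $t\lessapprox X$. Thus $th^{k/2}/N\lessapprox L$. The left side equals $\Psi(t)$ for $t\le\lambda^2$. It is within a power of $\ell$ of $\Psi(t)$ for $\lambda^2\le t\le\ell^{4C_1}\lambda^2$. ∎

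### B. A bound without curvature

We show that, for fixed $t$ and $N\ge C_t$, G1 and G2 alone give
$$
\mathrm{Bayes}\ge t\quad\Longrightarrow\quad\mathrm{Lin}\ge\ell^{-C_t}/N. \tag{8}
$$
Apply Lemma 4 with a constant $W$ so large that the last term in (iii) is at most $t/4$.

Let $R_0\ge1$ and $\eta\le1$ be constants to be chosen. With $p$ as the origin, let $E$ be the span of $E_p$ and a maximal $\eta$-separated subset of $B\cap\mathrm{ball}(p,R_0)$. Its dimension is at most $C(R_0/\eta)^k$. Since $\|\varphi(\cdot-z)-\varphi\|\le\min\{|z|,2\}$,
$$
\|\nu_p*\varphi\|\le\int|T_0|+\int\min\{|z|,2\}\,d|\nu_p| .
$$
The sum over $p$ of the last term is at most
$$
2\sup_{x\in B}\Big(\eta\sum_pw_p(x)+2\sum_{p:\,|x-p|>R_0}w_p(x)\Big).
$$
By Lemma 2, $w_p(x)$ decays faster than any power of $|x-p|$, at a rate depending only on $k,K,W$. At most $Cr^k$ centers lie within distance $r\ge1$ of $x$. We can therefore choose $R_0$ and $\eta$, depending only on $k,K,t$, so that this term contributes at most $t/4$ in (iii).

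Lemma 5(a) gives $\int|T_0|\le\ell^{C_t}L$ for each of the at most $CN$ patches. This proves (8). ∎

## Appendix E. The Extremal Tori

We use one result from [13]. Any $m$ points in $\mathbb R^k$ can be assigned signs so that the signed count in every halfspace is at most $C_km^{(k-1)/(2k)}$ in absolute value. For $k=1$, alternating signs suffice.

Fix $A=A(k)\ge1$ such that a standard Gaussian in $\mathbb R^k$ has norm less than $A/2$ with probability at least $0.95$.

**Lemma 6.** There is $c_1>0$ with the following property. Let $\lambda\le1$ and $N\ge C\lambda^{-k}$, and let $h>0$ satisfy $\delta:=c_1\lambda h^2\le3$. Then some embedded flat torus satisfies G1–G3 with $K=K_0(k)$ and carries the following class distributions.

(a) There is a pair with $\mathrm{Bayes}\ge c\,\delta^2\min\{1,h\}^{k/2}$ and $\mathrm{Lin}\le C\delta^2h^k/N$.

(b) If $h\ge A$, there is a pair with $\mathrm{Bayes}\ge\delta^2/12$ and $\mathrm{Lin}\le C\delta^2h^{(k-1)/2}/N$.

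*Proof.* *Step 1 (the manifold).* Choose an integer $q\ge2$ so that $S=2qh$ is comparable to a small constant times $N^{1/k}$. This is possible because $h\le\sqrt{3/(c_1\lambda)}$. Choose three smooth maps.

- $\Gamma$ is a unit-speed convex closed plane curve of length $\Lambda=CS$, obtained by dilating a fixed curve. It is straight on $[0,S]$.
- $\gamma$ is a $\Lambda$-periodic curve in the unit sphere of $\mathbb R^q$. It equals the basis vector $e_a$ on $[(2a-2)h,(2a-1)h]$ for $1\le a\le q$. It satisfies $|\gamma'|\le C/h$ and $|\gamma''|\le C/h^2$.
- $\vartheta$ is a real function that vanishes on $[0,S]$ and satisfies $\vartheta(x+\Lambda)=\vartheta(x)+\pi/2$, $|\vartheta'|\le C/S$ and $|\vartheta''|\le C/S^2$.

On $(\mathbb R/4\Lambda\mathbb Z)\times(\mathbb R/\Lambda\mathbb Z)^{k-1}$, define
$$
\iota(x)=\Big(\Gamma(x_1),\dots,\Gamma(x_k),\ \delta e^{i\vartheta(x_1)}\,\gamma(x_1)\otimes\dots\otimes\gamma(x_k)\Big)\in\mathbb R^{2k}\oplus\mathbb C^{q^k}.
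$$
We regard the target as a real Euclidean space. The first coordinates determine $x$ modulo $\Lambda$, and the phase distinguishes the four sheets. So $\iota$ is an embedding.

Since $\langle\gamma,\gamma'\rangle=0$, the induced metric is
$$
\sum_{a=1}^k\big(1+\delta^2|\gamma'(x_a)|^2\big)\,dx_a^2+\delta^2\vartheta'(x_1)^2\,dx_1^2 .
$$
Each coefficient depends only on its own coordinate, so the metric is flat. For small $c_1$ we have $\delta\le h$, so it is comparable to the coordinate metric. The first $2k$ coordinates form a fourfold cover of a dilated fixed torus. These two facts give G1, and G2 with a constant depending only on $k$.

Finally, $|\mathrm{II}(v,v)|\le C(1/S+\delta/h^2)|v|^2$. This gives G3 when $c_1$ is small and $N\ge C\lambda^{-k}$.

*Step 2 (the classes).* The cube $[0,S]^k$ contains $q^k$ subcubes $Q_j$ of side $h$, at mutual distance at least $h$. On $Q_j$ the tensor product of the $\gamma$'s is the basis vector $e_j$. Up to an isometry and constant coordinates, the torus therefore contains the points
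$$
(y,\pm\delta e_j),\qquad(y,\pm i\delta e_j),\qquad y\in Q_j .
$$
Choose the same number of sites $y$ in each $Q_j$, with $n_1$ sites in total, and give them signs $s_y$.

- For (a), use one site per subcube, with $s_y=1$. Then $n_1\asymp N/h^k$.
- For (b), use a grid of spacing $A$ in each subcube, signed as in [13]. Then $n_1\asymp N$.

Let $\Delta$ be the largest halfspace discrepancy within a subcube. Then $\Delta=1$ in (a), and $\Delta\le Ch^{(k-1)/2}$ in (b).

To sample class $+$, pick a site uniformly. Use the real offset $\pm\delta e_j$ if $s_y=1$ and the imaginary offset $\pm i\delta e_j$ otherwise, with a fair random sign. For class $-$, exchange real and imaginary.

*Step 3 (linear probes).* Let a halfspace have unit normal with base component $v$ and offset components $w_j\in\mathbb C$. Then $\sum_j|w_j|^2\le1$. We use the identity
$$
\tfrac12\big(\Phi(r+a)+\Phi(r-a)\big)-\Phi(r)=\tfrac12\int(|a|-|s|)_+\,\varphi'(r+s)\,ds .
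$$
Apply it with $a=\delta\operatorname{Re}w_j$ and with $a=\delta\operatorname{Im}w_j$. The advantage is at most
$$
\frac1{n_1}\sum_j\frac{\delta^2|w_j|^2}{2}\,\sup_b\Big|\sum_{y\in Q_j}s_y\,\varphi'(\langle v,y\rangle-b)\Big|
\le\frac{C\delta^2\Delta}{n_1}.
$$
The last inequality holds because $\varphi'$ is a mixture of step functions with finite total weight. This proves both bounds on $\mathrm{Lin}$.

*Step 4 (nonlinear probes).* Write the noisy observation as $(Y,(Z_j)_j)$. Let $g(z)=\operatorname{sgn}(|\operatorname{Re}z|-|\operatorname{Im}z|)$. Without an offset, $g(Z_j)$ is a fair sign. Rotating coordinates by $\pi/4$ shows that, with a real offset, its mean is
$$
\zeta=\big(2\Phi(\delta/\sqrt2)-1\big)^2\ge\delta^2/10 .
$$
The inequality follows from concavity of $\Phi$ on $[0,\infty)$ and $\delta\le3$. With an imaginary offset the mean is $-\zeta$.

For (b), let $\hat y$ be the site nearest to $Y$, and let $\hat\jmath$ index its subcube. Use the score $s_{\hat y}\,g(Z_{\hat\jmath})$. The site is identified correctly with probability at least $0.95$. Hence the score has mean at least $0.9\zeta$ in class $+$ and at most $-0.9\zeta$ in class $-$. So $\mathrm{Bayes}\ge\delta^2/12$.

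For (a), let $J(Y)$ index the sites within distance $A$ of $Y$. Its size is at most an integer $m\asymp\max\{1,h^{-k}\}$. Use the score
$$
\sin\Big(m^{-1/2}\sum_{j\in J(Y)}g(Z_j)\Big).
$$
Condition on $Y$ and the true site. If the true site is not in $J(Y)$, the mean is zero. Otherwise, by independence, the mean in class $\pm$ is
$$
\pm\,\zeta\,\sin(m^{-1/2})\,\cos(m^{-1/2})^{|J(Y)|-1}.
$$
This has magnitude at least $c\zeta/\sqrt m$, and this case has probability at least $0.95$. ∎

## Appendix F. Completion of the Proofs

*Upper bound in Theorem 1.* If $t\ge C_2\lambda^2$ for a large constant $C_2$, apply Lemma 6(b) with $\delta^2=12t$. Then $h\asymp(t/\lambda^2)^{1/4}\ge A$, and $\mathrm{Lin}\le C\Psi(t)$.

Otherwise, apply Lemma 6(a) with $h=C_3(t/\lambda^2)^{2/(k+8)}$, where $C_3$ is large enough to give $\mathrm{Bayes}\ge t$. Here $h$ is bounded, so $\delta\le3$ because $\lambda$ is small. Again $\mathrm{Lin}\le Cth^{k/2}/N\le C\Psi(t)$. ∎

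*The example in Proposition 1.* Use the product of $k$ copies of $\Gamma$. Place a grid of spacing $A$ with $m\asymp N$ points in its flat cube, and sign the grid as in [13]. Let $\Pi_\pm$ be uniform on the two sign classes. Their sizes differ by at most $Cm^{(k-1)/(2k)}$. The resulting halfspace advantage is at most $Cm^{-(k+1)/(2k)}$, and Gaussian convolution cannot increase it. Decoding to the nearest site has advantage at least $0.9$. ∎

*Theorem 2.* Let $\lambda_0=\ell^{-C}$, with $C$ from Theorem 1. For $N\ge C_t$ we have $\lambda_0^2\le t$ and $N\ge C\lambda_0^{-k}$. If $\lambda\le\lambda_0$, Theorem 1 gives the claim.

If $\lambda>\lambda_0$, the claimed expression is within a power of $\ell$ of $1/N$. The lower bound is (8). The examples for $\lambda_0$ remain admissible and give the upper bound. ∎

*Corollary 1.* Halfspaces have VC dimension $d+1$. The uniform convergence bound [16, Thm. 8.3.23] and the bounded differences inequality give $|\widehat{\mathrm{Lin}}-\alpha\,\mathrm{Lin}|\le r_n$ with probability at least $1-\beta$. The certificate follows from Theorem 1. The test rejects on this event whenever $\alpha\,\mathrm{Lin}>2r_n$, and it does not reject when $G_+=G_-$. ∎

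*Corollary 2.* Apply Lemma 1(b) with $a=\sqrt{t/\lambda}$. Then $B$ lies within $t/2$ of a subspace of dimension at most $C_tN\lambda^{k/2}$. Projecting the latent points onto this subspace changes each $G_\pm$ by at most $t/4$ in total variation distance. After this change, the orthogonal coordinates are pure noise. So some probe of that width has advantage at least $t/2$.

For the converse, use Lemma 6(b) with $\delta^2=12t$. Then $q^k\asymp_tN\lambda^{k/2}$. By Taylor's formula, for every vector $v$,
$$
\big\|\tfrac12\varphi(\cdot-v)+\tfrac12\varphi(\cdot+v)-\varphi\big\|\le|v|^2/2 .
$$
After projection onto an $r$-dimensional subspace $F$, the total variation distance between the classes is therefore at most
$$
\frac{\delta^2}{4q^k}\sum_j\big(|\pi_Fe_j|^2+|\pi_F(ie_j)|^2\big)\le\frac{3tr}{q^k}.
$$
Advantage $t/2$ requires $r\ge q^k/6$. Finally, $N\lambda^{k/2}=V\kappa^{k/4}\sigma^{-k/2}$. ∎
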